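\documentclass[reqno,10pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rmk}[Thm]{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}[1]{\dot H^{#1}_\sigma}
\newcommand{\nm}[2]{\lVert#1\rVert_{#2}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}

\title[Higher-order synchronization for mesh-free nudging]{A short proof of higher-order synchronization for nudging with mesh-free interpolants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
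We give a short proof of the higher-order synchronization theorems of Biswas, Brown, and Martinez for the nudged two-dimensional Navier--Stokes equations, with or without hyperdissipation, in the periodic, mean-free setting. One energy estimate shows that the error, multiplied by $e^{\mu t/2}$, is bounded in $H^1$, provided that the nudging parameter $\mu$ is large in terms of the Grashof number and the observations are fine enough in terms of $\mu$. A second shows that the same function is bounded in $H^s$, provided that the data and the force are regular enough and the feedback has lower order than the dissipation. No commutator estimate, explicit higher-order absorbing ball, or induction on $s$ is needed. Two necessary corrections are made to the printed hypotheses: an omitted lower bound on $\mu$ is restored, and an index in one resolution condition is shifted.
\end{abstract}

\maketitle

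{\noindent\small\textbf{Keywords:} continuous data assimilation, nudging, 2D Navier--Stokes equations, interpolant observables, partition of unity, higher-order synchronization}

\section{Introduction}\label{sect:intro}

Continuous data assimilation seeks to recover the state of an evolving system from coarse measurements taken over time. Its standard test case among partial differential equations is the two-dimensional Navier--Stokes system
\begin{align}\label{eq:nse}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla\mathsf p=f,\qquad\nabla\cdot u=0,
\end{align}
with known viscosity $\nu$ and time-independent force $f$, but unknown initial velocity. The measurements are encoded in a field $Iu$, where $I$ is a linear interpolation operator. The nudging algorithm solves
\begin{align}\label{eq:ng}
\partial_tv-\nu\Delta v+(v\cdot\nabla)v+\nabla\mathsf q=f-\mu I(v-u),\qquad\nabla\cdot v=0,
\end{align}
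from an arbitrary initial state, in the expectation that $v-u$ will tend to zero.

Nudging goes back to Hoke and Anthes \cite{HA}. In the periodic setting, Azouani, Olson, and Titi \cite{AOT} proved exponential convergence in $H^1$ for general interpolants at scale $h$, when $\mu$ is large and $\mu h^2/\nu$ is small. Computations in \cite{GOT} pointed to convergence in stronger norms, and this was established for spectral observations in \cite{BM}. Biswas, Brown, and Martinez \cite{BBM} then treated interpolants assembled from local ones by a partition of unity, in the manner of \cite{BaM}. Their main results \cite[Theorems 4.5 and 4.6]{BBM} give convergence at the rate $e^{-\mu t/2}$ in higher-order Sobolev norms. Their proof retains the damping effect of the feedback at each order of differentiation. It relies on higher-order interpolation error estimates, a family of trilinear and commutator estimates, explicit absorbing balls in $H^k$, and an induction on the order.

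The observation behind this paper is that the damping is needed only once. After the $H^1$ estimate, the rate of decay can be built into the unknown by setting
\[
z=e^{\mu t/2}(v-u).
\]
It then remains to show that $z$, which is bounded in $H^1$, is also \emph{bounded} in $H^s$. For this purpose the sign and size of the feedback are irrelevant. If it has lower order than the dissipation, as the nonlinear terms do, then a single interpolation inequality disposes of all these terms together (Lemma~\ref{lem:lift}). Both theorems of \cite{BBM} are cases of the resulting statement, and the same estimates give existence and uniqueness of $v$. We also shorten the $H^1$ step, where a lattice sum replaces the logarithmic minimization and the pointwise-in-time $H^2$ bound used in \cite{AOT,BBM}.

The tools are classical. Our $H^1$ estimate follows the outline of \cite{AOT}. The $L^\infty$ bound in it is a form of the Br\'ezis--Gallouet inequality \cite{BG}, derived from a lattice sum with a parameter as in \cite{IT,BDZ}. Interpolation against the dissipation is a standard device, which \cite{BBM} applies to the nonlinear terms. The closest precedent for our treatment of the feedback is due to Gantumur \cite[Section 8]{Gan}, who passes from $L^2$ to $H^1$ synchronization by regarding an $L^2$-bounded feedback as a lower-order force. We also mention \cite{DHPZ}, where convergence is proved for abstract semilinear equations in the pivot space of a Gelfand triple.

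Section~\ref{sect:prelim} fixes the functional setting and Section~\ref{sect:IO} recalls the interpolants. The results are stated in Section~\ref{sect:statements}, followed by remarks that compare the hypotheses with those of \cite{BBM} and explain the two corrections. The proofs are in Section~\ref{sect:proofs}, and the routine passage to the Galerkin limit is in Appendix~\ref{sect:app}. No result of \cite{AOT} or \cite{BBM} is used in the proofs. Numbered references to \cite{BBM} follow its arXiv version.

\section{Mathematical Preliminaries}\label{sect:prelim}

On $\T^2=(\R/2\pi\Z)^2$ we write $\phi=\frac1{2\pi}\sum_n\phi_ne^{in\cdot x}$ and set
\[
\nm{\phi}{s}^2=\sum_{n\in\Z^2\setminus\{0\}}|n|^{2s}|\phi_n|^2,\qquad s\in\R.
\]
This quantity is nondecreasing in $s$. Let $\Hs{s}$ be the space of real, mean-free, divergence-free fields for which it is finite. We denote the $L^2$ pairing by $\ip{\cdot}{\cdot}$, the orthogonal projection of $L^2$ onto $\Hs0$ by $P_\sigma$, and the projection onto the modes $|n|\le N$ by $P_N$.

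Throughout, $\nu,\mu>0$ and $\gamma,p\ge0$. When $\gamma=0$ the exponent $p$ plays no role, and we take $p=0$. Put
\[
A=-\Delta,\qquad L=\nu A+\gamma A^{1+p},\qquad B(a,b)=P_\sigma(a\cdot\nabla b).
\]
For $f\in\Hs0$, with Grashof number $G=\nm f0/\nu^2$, we study the projected forms of \eqref{eq:nse} and \eqref{eq:ng} with hyperdissipation:
\begin{align}
u'+Lu+B(u,u)&=f,&u(0)&=u_0,\label{eq:u}\\
v'+Lv+B(v,v)&=f-\mu P_\sigma I(v-u),&v(0)&=v_0.\label{eq:v}
\end{align}
A \emph{strong solution} is a distributional solution that lies in $C([0,T];\Hs1)\cap L^2(0,T;\Hs{2+p})$ for every $T>0$. Constants denoted by $C$ may depend on all the data and parameters, but never on $t$ or $N$.

We need one product estimate and one cancellation.

\begin{Lem}\label{lem:B}
Let $s\ge1$, $\theta\ge0$, and $\rho+\theta>1$. For mean-free, divergence-free fields $a,b$,
\begin{align}\label{est:B}
\nm{B(a,b)}{s-1}\le C\big(\nm a{s+\theta}\nm b\rho+\nm a\rho\nm b{s+\theta}\big).
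\end{align}
Moreover, for $a,b\in\Hs2$,
\begin{align}\label{eq:cancel}
\ip{B(a,a)}{Aa}=0,\qquad\ip{B(a,b)+B(b,a)}{Aa}=-\ip{B(a,a)}{Ab}.
\end{align}
\end{Lem}

\begin{proof}
Since $\nabla\cdot a=0$, we have $\nm{B(a,b)}{s-1}\le\nm{a\otimes b}s$. For nonzero $l,n\in\Z^2$,
\[
|l+n|^s\le2^s\big(|l|^{s+\theta}|n|^{-\theta}+|l|^{-\theta}|n|^{s+\theta}\big).
\]
Now use $\ell^2*\ell^1\subset\ell^2$ and the Cauchy--Schwarz bound $\sum_n|n|^{-\theta}|b_n|\le C\nm b\rho$ to obtain \eqref{est:B}. If $\omega=\operatorname{curl}a$, then $\ip{B(a,a)}{Aa}=\int(a\cdot\nabla\omega)\,\omega\,dx=0$. Replacing $a$ by $a+\tau b$ and taking the coefficient of $\tau$ gives the second identity.
\end{proof}

Let $u_0\in\Hs1$, and let $u_N$ solve the Galerkin system $u_N'+Lu_N=P_N(f-B(u_N,u_N))$ with $u_N(0)=P_Nu_0$. Pairing with $Au_N$ and using \eqref{eq:cancel} gives
\begin{align}\label{est:enstrophy}
\frac d{dt}\nm{u_N}1^2+\nu\nm{u_N}2^2+2\gamma\nm{u_N}{2+p}^2\le\nu^3G^2.
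\end{align}
As is classical (see Appendix~\ref{sect:app}), a subsequence converges to the unique strong solution $u$ of \eqref{eq:u}. It follows from \eqref{est:enstrophy} that
\begin{align}\label{est:u}
\nm{u_N(t)}1\le\nm{u_0}1+\nu G,\qquad\int_0^t\nm u2^2\,d\tau\le\frac{\nm{u_0}1^2}\nu+\nu^2G^2t.
\end{align}

\section{Local and Global Interpolant Operators}\label{sect:IO}

The only smallness that we require of $I$ is measured against the quadratic form
\[
D(\phi)=\mu\nm\phi1^2+\nu\nm\phi2^2+\gamma\nm\phi{2+p}^2.
\]

\begin{Def}\label{def:adm}
A bounded linear operator $I:\Hs{2+p}\to L^2(\T^2)^2$ is \emph{admissible} if
\begin{align}\label{cond:adm}
\mu\ip{\phi-I\phi}{A\phi}\le\tfrac18D(\phi)\qquad\text{for all }\phi\in\Hs{2+p}.
\end{align}
\end{Def}

We recall the construction of \cite[Section 3]{BBM}, keeping only the assumptions that we use. Let $k\ge m+1\ge1$ be integers. Let $\{Q_q\}$ be a finite open cover of $\T^2$, with diameters $h_q$, such that no point lies in more than $\pi_0$ of the sets. (These are the enlarged patches $\tilde Q_q$, on which the local estimates are applied in \cite{BBM}.) Let $\psi_q\in C^k(\T^2)$ be supported in $Q_q$, with $\sum_q\psi_q=1$ and $|\psi_q|\le\beta$. Write $|\phi|_{j,q}^2=\sum_{|\alpha|=j}\nm{\partial^\alpha\phi}{L^2(Q_q)}^2$.

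A linear operator $I^{(q)}$ on $H^k(Q_q)$ is a \emph{local interpolant of order $m$ at level $k$} if
\begin{align}\label{est:local}
|\phi-I^{(q)}\phi|_{i,q}^2\le\sum_{j=1}^{k-i}\eps_{i,j}(q)^2h_q^{2j}|\phi|_{i+j,q}^2,\qquad0\le i\le m.
\end{align}
Given one such operator for each $q$, the \emph{global interpolant of order $m$ at level $k$} is
\[
I\phi=\sum_q\psi_q\,I^{(q)}(\phi|_{Q_q}),
\]
acting componentwise on vector fields. It \emph{interpolates optimally at level $k$} if each $I^{(q)}$ has order $k'-1$ at level $k'$ for every $1\le k'\le k$. We set
\[
a_j=\pi_0\beta\max_q\eps_{0,j}(q)h_q^j\quad(1\le j\le k),\qquad a_j=0\quad(j>k).
\]

\begin{Prop}\label{prop:IO}
A global interpolant of order $m$ at level $k$ is bounded from $H^k$ to $H^m$. It is admissible if $k\le2+p$ and
\begin{align}\label{cond:res}
\frac\mu\nu a_1^2+\frac{\mu^2}{\nu^2}a_2^2+\frac{\mu^2}{\nu\gamma}\sum_{j=3}^ka_j^2\le\frac1{64}.
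\end{align}
The last term is absent when $k\le2$, and hence whenever $\gamma=0$.
\end{Prop}

\begin{proof}
We have $\phi-I\phi=\sum_q\psi_q(\phi-I^{(q)}\phi)$, so boundedness follows from \eqref{est:local} and the Leibniz rule. At most $\pi_0$ terms of this sum are nonzero at any point, and $\sum_q|\phi|_{j,q}^2\le\pi_0\nm\phi j^2$. Hence, by \eqref{est:local} with $i=0$ and \eqref{cond:res},
\[
\nm{\phi-I\phi}{L^2}^2\le\pi_0\beta^2\sum_q|\phi-I^{(q)}\phi|_{0,q}^2\le\sum_{j=1}^ka_j^2\nm\phi j^2\le\frac{\nu}{64\mu^2}D(\phi).
\]
Since $\nm{A\phi}0^2\le D(\phi)/\nu$, the Cauchy--Schwarz inequality gives \eqref{cond:adm}.
\end{proof}

\section{Statements of Main Results}\label{sect:statements}

\begin{Thm}\label{thm:main}
Let $f\in\Hs0$, let $I$ be admissible, and suppose that
\begin{align}\label{cond:mu}
\mu\ge3\nu G\sqrt{1+\log(1+G)}.
\end{align}
Let $s\ge1$ and $u_0,v_0\in\Hs s$. If $s>1+p$, assume also that, for some $r<s+1+p$,
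\begin{align}\label{cond:order}
f\in\Hs{s-1-p}\qquad\text{and}\qquad\nm{P_\sigma I\phi}{s-1-p}\le C\nm\phi r\quad\text{for all smooth }\phi\in\Hs0.
\end{align}
Then \eqref{eq:v} has a unique strong solution, and
\begin{align}\label{est:main}
\nm{v(t)-u(t)}s\le Ce^{-\mu t/2}\qquad\text{for all }t\ge0.
\end{align}
\end{Thm}

The two synchronization theorems of \cite{BBM} are the following special cases.

\begin{Cor}\label{cor:BBM}
Let $f\in\Hs0$ and suppose that \eqref{cond:mu} holds.
\begin{enumerate}
\item[(i)] Let $I$ be a global interpolant of order $m$ at level $k$, where $1+m\le k\le2+p$, and assume \eqref{cond:res}. If $u_0,v_0\in\Hs{\max\{m,1\}}$, then $\nm{v(t)-u(t)}m\le Ce^{-\mu t/2}$ for all $t\ge0$.
\item[(ii)] Let $k\ge1$, let $I$ interpolate optimally at level $k+1$, and assume $64\mu a_1^2\le\nu$, with $a_1$ taken from the estimate at level one. If $f\in\Hs{k-1}$ and $u_0,v_0\in\Hs k$, then $\nm{v(t)-u(t)}k\le Ce^{-\mu t/2}$ for all $t\ge0$.
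\end{enumerate}
\end{Cor}

\begin{Rmk}[Comparison of hypotheses]\label{rmk:compare}
Parts (i) and (ii) correspond to Theorems 4.5 and 4.6 of \cite{BBM}. Both of those theorems assume the condition $c_0\mu h^2\le\nu$ of \cite{AOT}. Here $h=\max_qh_q$ and, as in \cite{AOT}, $c_0$ is large in terms of the interpolation constants. This condition controls the first two terms of \eqref{cond:res}. No further resolution condition is therefore needed in (ii), or in (i) when $k=2$.

For $k\ge3$, the additional hypothesis of \cite[Theorem 4.5]{BBM} includes the smallness of
\begin{align}\label{cond:BBM}
\frac{\mu^2}{\nu\gamma}\sum_{j=1}^{\lfloor p\rfloor}h^{2j}\qquad\text{or}\qquad\frac{\mu^2}{\nu\gamma}\max_q\sum_{j=1}^{\lfloor p\rfloor}\varepsilon_{j+2}(q)^2h_q^{2j},
\end{align}
where $\varepsilon_j(q)\ge\eps_{0,j}(q)$. The first applies to uniform interpolation at scale $h$, and the second to the general case, with the index corrected as in Remark~\ref{rmk:corr}. Since the diameters are bounded, either quantity controls the third term of \eqref{cond:res}.

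For optimal interpolants, the proof in \cite{BBM} uses instead a bound $\nm{\phi-I\phi}1\le a\nm\phi2$ with $\mu a^2/\nu$ small. This is covered as well, since one integration by parts gives \eqref{cond:adm} when $16\mu a^2\le\nu$.

We do not require $u_0$ to lie in an absorbing ball, and we neither use nor reprove the explicit radii of \cite[Theorem 4.1]{BBM}. For $m=0$ we take $H^1$ data, as do the existence theory and the proof in \cite{BBM}. Solutions with $L^2$ data that are strong for positive times are covered by restarting at $t=1$.
\end{Rmk}

\begin{Rmk}[Two corrections]\label{rmk:corr}
First, the lower bound $\mu\ge c\nu G(1+\log(1+G))$ is missing from the statements of \cite[Theorems 4.5 and 4.6]{BBM}, although their proofs use it through \cite[Lemma 5.2]{BBM}. For $c\ge3$ it implies \eqref{cond:mu}. Some lower bound is necessary. Take $\gamma=0$, the single patch $\T^2$, and $I\phi=\bar\phi$, the mean of $\phi$. The resolution conditions hold for small $\mu$, but $P_\sigma I=0$, and \eqref{eq:u} can have distinct steady states \cite{Yud}.

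Second, condition (4.6) of \cite{BBM} is printed with $\varepsilon_j$ in place of the $\varepsilon_{j+2}$ that appears in \eqref{cond:BBM} and in \cite[Lemma 5.2]{BBM}. The shift is necessary. Take $p=1$, $k=3$, $m=0$, the single patch, and $I\phi=\bar\phi-n^3\Pi_n\phi$, where $\Pi_n$ is the orthogonal projection onto $\sin nx_2$. Then $\nm{\phi-I\phi}{L^2}\le2\nm{\phi-\bar\phi}{L^2}+n^3\nm{\Pi_n\phi}{L^2}$, so \eqref{est:local} holds with $\eps_{0,1}=\eps_{0,2}=0$ and $\eps_{0,3}$ independent of $n$. The printed condition is thus vacuous. However, for $f=u=0$ and $\gamma=\nu n^{-2}$, equation \eqref{eq:v} has the solution
\[
v=e^{n^2(\mu n-2\nu)t}(\sin nx_2,0),
\]
which grows once $n>2\nu/\mu$, however small $\mu$ is.
\end{Rmk}

\begin{Rmk}[Low-order interpolants suffice]
If an admissible operator has finite rank and smooth range, then the bound on $I$ in \eqref{cond:order} holds for every $s>1$, with $r=2+p$. Consider, for example, nodal values or local averages on a sufficiently fine grid, glued by a smooth partition of unity. Under \eqref{cond:mu}, these synchronize the ordinary Navier--Stokes equations in $H^s$ for any $s\ge1$, provided that $u_0,v_0\in\Hs s$ and $f\in\Hs{s-1}$. The required resolution does not depend on $s$.
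\end{Rmk}

\section{Proofs of Main Results}\label{sect:proofs}

The error $w=v-u$ should satisfy
\begin{align}\label{eq:w}
w'+Lw=-\mu P_\sigma Iw-B(u,w)-B(w,u)-B(w,w),\qquad w(0)=v_0-u_0.
\end{align}
Let $w_N$ be its Galerkin approximation, obtained by applying $P_N$ to the right-hand side and to the initial value, with $u$ left unchanged. We estimate $w_N$ uniformly in $N$, under the hypotheses of Theorem~\ref{thm:main}.

\subsection{Synchronization in $H^1$}

\begin{Lem}\label{lem:H1}
For all $N$ and all $t\ge0$, we have $\nm{w_N(t)}1\le Ce^{-\mu t/2}$.
\end{Lem}

\begin{proof}
Write $w=w_N$, $\lambda=\mu/\nu$, and $\Lambda=1+\log(1+\lambda)$. Pair the equation with $Aw$, add $\mu\nm w1^2$ to both sides, and use \eqref{eq:cancel}:
\begin{align}\label{eq:balance}
\frac12\frac d{dt}\nm w1^2+D(w)=\mu\ip{w-Iw}{Aw}+\ip{B(w,w)}{Au}.
\end{align}
There are $8j$ lattice points with $\max\{|n_1|,|n_2|\}=j$. Therefore
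\[
\sum_{n\ne0}\frac1{\mu|n|^2+\nu|n|^4}\le\frac8\mu\sum_{j\ge1}\frac1{j(1+j^2/\lambda)}\le\frac8\mu\Big(1+\int_1^\infty\frac{dx}{x(1+x^2/\lambda)}\Big)\le\frac{8\Lambda}\mu,
\]
the integral being $\frac12\log(1+\lambda)$. Applying the Cauchy--Schwarz inequality to the Fourier series of $w$ gives $\nm w{L^\infty}^2\le\frac{\Lambda}{4\mu}D(w)$. Hence
\[
|\ip{B(w,w)}{Au}|\le\nm w{L^\infty}\nm w1\nm u2\le\frac18D(w)+\frac\Lambda{2\mu}\nm u2^2\nm w1^2.
\]
Inserting this and \eqref{cond:adm} in \eqref{eq:balance}, we obtain
\begin{align}\label{est:H1}
\frac d{dt}\nm w1^2+\frac32D(w)\le\frac\Lambda\mu\nm u2^2\nm w1^2.
\end{align}
Since $D(w)\ge\mu\nm w1^2$, Gronwall's inequality and \eqref{est:u} yield
\[
\nm{w(t)}1^2\le C\exp\Big[-\mu t\Big(\frac32-\frac{\Lambda G^2}{\lambda^2}\Big)\Big].
\]
It remains to check that $\lambda^2/\Lambda\ge2G^2$. The quotient increases with $\lambda$, so by \eqref{cond:mu} we need only consider $\lambda=3G\sqrt g$, where $g=1+\log(1+G)$. Then $1+\lambda\le3\sqrt g\,(1+G)$, so $\Lambda\le g+\log(3\sqrt g)\le3g$ and $\lambda^2/\Lambda\ge3G^2$.
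\end{proof}

\subsection{Synchronization in higher-order Sobolev norms}

The next lemma says that a force of lower order than $L$ turns an $H^1$ bound into an $H^s$ bound.

\begin{Lem}\label{lem:lift}
Let $s>1$ and $r<s+1+p$. Suppose that $z\in C^1([0,\infty);P_N\Hs0)$ satisfies $z'+Lz=P_NF$, and that for all $t\ge0$,
\[
\nm z1\le K,\qquad\nm F{s-1-p}\le K(1+\nm zr).
\]
Then $\nm{z(t)}s^2\le\nm{z(0)}s^2+C$ for all $t\ge0$, where $C$ depends only on $K,s,r,\nu,\gamma,p$.
\end{Lem}

\begin{proof}
Let $\kappa=\gamma$ if $\gamma>0$, and $\kappa=\nu$ otherwise. Pairing with $A^sz$ and using Young's inequality gives
\[
\frac d{dt}\nm zs^2+\kappa\nm z{s+1+p}^2\le\frac1\kappa\nm F{s-1-p}^2\le\frac{2K^2}\kappa\big(1+\nm zr^2\big).
\]
For every $\eta>0$ we have $|n|^{2r}\le\eta|n|^{2(s+1+p)}+C_\eta$, so $\nm zr^2\le\eta\nm z{s+1+p}^2+C_\eta K^2$. Choosing $\eta$ small, we obtain $\frac d{dt}\nm zs^2+\frac\kappa2\nm zs^2\le C$, and the claim follows.
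\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Appendix~\ref{sect:app}, equation \eqref{eq:v} has a unique strong solution, and uniform bounds for $u_N(t)$ and $w_N(t)$ pass to $u(t)$ and $v(t)-u(t)$. Lemma~\ref{lem:H1} thus settles the case $s=1$.

Let $s>1$. If $s\le1+p$, then \eqref{cond:order} holds automatically with $r=2+p$, because $\nm\cdot{s-1-p}\le\nm\cdot0$. So \eqref{cond:order} holds in all cases, and we may enlarge $r$ so that $s+\frac12\le r<s+1+p$. Taking $(\theta,\rho)=(\frac12,1)$ and $(\theta,\rho)=(0,s)$ in \eqref{est:B}, we have
\begin{align}\label{est:B2}
\nm{B(a,a)}{s-1}\le C\nm a1\nm ar,\qquad\nm{B(a,b)}{s-1}\le C\nm as\nm bs.
\end{align}

First apply Lemma~\ref{lem:lift} to $u_N$, with $F=f-B(u_N,u_N)$. Its hypotheses follow from \eqref{est:u}, \eqref{cond:order}, and \eqref{est:B2}. We conclude that $\sup_{t\ge0}\nm{u(t)}s<\infty$.

Next let $z=e^{\mu t/2}w_N$. By Lemma~\ref{lem:H1}, $\nm z1\le C$. Moreover $z'+Lz=P_NF$, with
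\[
F=\frac\mu2z-\mu P_\sigma Iz-B(u,z)-B(z,u)-e^{-\mu t/2}B(z,z).
\]
By \eqref{cond:order} and \eqref{est:B2},
\[
\nm F{s-1-p}\le C\big(1+\nm us+\nm z1\big)\nm zr\le C\nm zr.
\]
Lemma~\ref{lem:lift} now gives $\nm{z(t)}s\le C$, and \eqref{est:main} follows in the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BBM}]
In case (i), $I$ is admissible by Proposition~\ref{prop:IO}, and we take $s=\max\{m,1\}\le1+p$. In case (ii), Proposition~\ref{prop:IO} at level one shows that $I$ is admissible. At level $k$, it shows that $I$ is bounded from $H^k$ to $H^{k-1}$. Hence \eqref{cond:order} holds with $s=r=k$.
\end{proof}

\appendix

\section{Well-posedness and the Galerkin limit}\label{sect:app}

We use the Lions--Magenes lemma \cite[Chapter III, Lemma 1.2]{Tem} in the following form. If $y\in L^2(0,T;\Hs{2+p})$ and $y'\in L^2(0,T;\Hs{-p})$, then $y\in C([0,T];\Hs1)$ and $\frac d{dt}\nm y1^2=2\ip{y'}{Ay}$.

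\emph{Existence.} Let $y_N$ stand first for $u_N$ and then, once $u$ has been constructed, for $w_N$. By \eqref{est:enstrophy} and \eqref{est:H1}, respectively, $y_N$ exists for all time and is bounded in $L^\infty(0,T;\Hs1)\cap L^2(0,T;\Hs{2+p})$ for each $T$. By \eqref{est:B} with $s=\theta=\rho=1$, the bilinear terms are bounded in $L^2(0,T;L^2)$, and so is $Iw_N$. Thus $y_N'$ is bounded in $L^2(0,T;\Hs{-p})$.

By the Arzel\`a--Ascoli theorem and a diagonal argument, there is a subsequence along which every Fourier coefficient of $y_N$ converges locally uniformly in time. Call the limit $y$. The bound in $L^2(0,T;\Hs{2+p})$ then gives weak convergence in that space and strong convergence in $L^2(0,T;\Hs1)$. We can therefore pass to the limit in each Fourier component of the equation, using weak convergence for the linear terms and strong convergence for the quadratic one. The Lions--Magenes lemma gives continuity in $\Hs1$. This produces strong solutions $u$ of \eqref{eq:u} and $v=u+w$ of \eqref{eq:v}. Finally, Fatou's lemma gives $\nm{y(t)}s\le\liminf_N\nm{y_N(t)}s$ along the subsequence, for every $s$ and $t$.

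\emph{Uniqueness.} The difference $w=v_2-v_1$ of two strong solutions of \eqref{eq:v} satisfies the equation in \eqref{eq:w}, with $v_1$ in place of $u$ and with $w(0)=0$. The Lions--Magenes lemma justifies \eqref{eq:balance}, so \eqref{est:H1} holds with $v_1$ in place of $u$. Since $\nm{v_1}2^2$ is locally integrable, Gronwall's inequality gives $w=0$. For \eqref{eq:u} the same argument applies with $I=0$. The first term on the right of \eqref{eq:balance} is then $\mu\nm w1^2$, which Gronwall's inequality also handles.

\end{document}
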